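\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ev}[1]{[\![#1]\!]}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Uniqueness and stability of the distribution of multi-overlaps
in the unperturbed Viana-Bray model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, in the Viana-Bray model with couplings $\pm1$ and no external field, the joint distribution of all multi-overlaps has a thermodynamic limit at every connectivity and every positive temperature. The limit is continuous in both parameters. It satisfies the Aizenman-Contucci and Ghirlanda-Guerra relations for all polynomials in the multi-overlaps that are even in each replica. No perturbation, average over the parameters or choice of a subsequence is needed. Together with a recent theorem of Panchenko, this gives the M\'ezard-Parisi ansatz for the Gibbs measure of the model itself, up to a global flip of each replica. The proof replaces the usual perturbations by the finite trees already contained in the random graph, and shows that the relations carried by these trees determine the whole distribution.
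\end{abstract}

\section{Introduction}

In a dilute mean field spin glass, such as the Viana-Bray model \cite{vb}, each spin has finitely many neighbors, and the order parameter is the joint distribution of the multi-overlaps of any number of replicas. Constraints on this distribution were found by Franz, Leone and Toninelli \cite{flt}. Barra and De Sanctis \cite{bds} derived from stochastic stability a hierarchy of Aizenman-Contucci (AC) relations \cite{ac}, beginning with
\begin{equation}\label{old}
\begin{split}
\av{q_{12}^2q_{13}^2}&=\tfrac14\av{q_{12}^4}+\tfrac34\av{q_{12}^2q_{34}^2}\ ,\\
\av{q_{1234}^2q_{15}^2}&=\tfrac38\av{q_{1234}^2q_{12}^2}+\tfrac58\av{q_{1234}^2q_{56}^2}\ .
\end{split}
\end{equation}
Their argument adds bonds of a new strength, and assumes that the quenched state is continuous under this addition. De Sanctis and Franz \cite{dsf} obtained further relations, including relations of Ghirlanda-Guerra (GG) type \cite{gg}, for almost all values of the parameters of a perturbation. The M\'ezard-Parisi formula \cite{mp} for the free energy has now been proved \cite{oa,pmp}. Panchenko \cite{pfds} has moreover shown that the full family of Franz-De Sanctis identities, which can be enforced by a small perturbation, implies the M\'ezard-Parisi ansatz for the spins. This describes subsequential limits of a perturbed model, and a perturbation that leaves the free energy unchanged could still alter the Gibbs measure. In fully connected models the perturbation was removed by Panchenko for generic mixtures \cite{pgg}, and by Aronow and Lopatto for mixed even $p$-spin models, including the Sherrington-Kirkpatrick model \cite{al}.

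Here we remove the perturbation, for all multi-overlaps at once, in the Viana-Bray model with couplings $\pm1$ and zero field. At every connectivity $\alpha>0$ and inverse temperature $0<\beta<\infty$, the joint distribution of the multi-overlaps converges, and the limit is continuous in $(\alpha,\beta)$ (Theorem \ref{unique}). The relations (\ref{old}) hold at all these parameters. So do the AC and GG relations in which both factors are arbitrary polynomials in the multi-overlaps, even in each replica (Theorem \ref{relations}). Finally, the limit satisfies the M\'ezard-Parisi ansatz, up to global flips (Theorem \ref{ansatz}).

The random graph contains a positive density of copies of each finite tree, and their long paths act as bonds of adjustable strength. We first show that the bond energies on these copies are self-averaging. For this we use the interpolation of Franz and Leone \cite{fl}, in the Random Multi-Overlap Structure form of \cite{ass,lds}. We also borrow two ideas of Panchenko: invariance makes the interpolation bound factorize \cite{pspin}, and differentiability gives identities at fixed parameters \cite{pgg}. The main difficulty comes afterwards. A general product of multi-overlaps corresponds to a graph with many short cycles, which the random graph does not contain. We simulate such a graph by trees, attaching to each small cluster of replicas a label that tree operations can recognize. The computation uses real replicas and, as in \cite{ac}, polynomials in their number.

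Section \ref{model} fixes the notation. Sections \ref{cavity} and \ref{self} establish the relations for trees, and Section \ref{sums} applies them to the overlap of two replicas. Uniqueness is proved in Section \ref{uniq}, and the stability relations in Section \ref{stab}. After the conclusions, two appendices contain the interpolation estimate and a standard perturbation argument.

\section{Model and notation}\label{model}

For $\sigma\in\{-1,1\}^N$ let
$$
H_N(\sigma;\alpha)=-\sum_{\nu=1}^{P_{\alpha N}}J_\nu\sigma_{i_\nu}\sigma_{j_\nu}\ .
$$
Here $P_{\alpha N}$ is Poisson of mean $\alpha N$, the sites $i_\nu,j_\nu$ are uniform on $[N]=\{1,\dots,N\}$, the $J_\nu$ are uniform signs, and all are independent. Thus every ordered pair of sites carries a Poisson number of edges of mean $\alpha/N$. We write $Z_N$ for the partition function, $\omega$ for the Gibbs average, $\Omega$ for its product over replicas, and $\av{\cdot}=\E\Omega(\cdot)$. We fix $\alpha,\beta\in(0,\infty)$ and put $\theta=\tanh\beta$. The multi-overlap of a finite set $A$ of replicas is
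$$
q_A=\frac1N\sum_{i=1}^N\prod_{a\in A}\sigma_i^a\ .
$$
As in \cite{bds}, a monomial $q_{A_1}\cdots q_{A_d}$ is \emph{filled} if each replica belongs to an even number of the $A_i$. A filled polynomial is a linear combination of filled monomials.

\begin{definition}
A sequence of systems with weights $\exp(-\beta_NH_N(\sigma;\alpha_N)+W_N(\sigma))$ is {\bf admissible} if $(\alpha_N,\beta_N)\to(\alpha,\beta)$ and $W_N$ is a deterministic function of the spins in a set $D_N$, with $|D_N|=o(N)$ and $\max|W_N|=o(N)$.
\end{definition}

Any subsequence of an admissible sequence has a further subsequence along which the joint law of the multi-overlaps converges. Apply the Aldous-Hoover representation to the spins at uniformly sampled sites, as in \cite{pspin}. The limit is then described by a random probability measure on the functions $m:[0,1]\to[-1,1]$, regarded as points of $L^2$. The replicas $m_1,m_2,\dots$ are independent samples from it, and
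$$
q_A=\int_0^1\prod_{a\in A}m_a(\xi)\,d\xi\ .
$$
We call this measure a \emph{limit state}, and keep the symbols $\omega,\Omega,\av{\cdot}$ for it. A quantity is \emph{universal} if it has the same value in all limit states at the given $(\alpha,\beta)$.

Three elementary facts will be used repeatedly.

First, a function of the spins at $d$ independent uniform sites is multilinear. In a limit state it is evaluated at $m(\xi_1),\dots,m(\xi_d)$, with independent uniform $\xi_i$ included in $\E$. Expected logarithms and ratios of Gibbs averages of such functions pass to the limit by polynomial approximation, when the functions under the logarithm or in the denominator are positive.

Second, $q_A=0$ in every limit state when $|A|$ is odd. Indeed, reversing a spin $i\notin D_N$ together with its couplings to other sites shows that $\av{\prod_{a\in A}\sigma_i^a\sigma_j^a}=0$ for $j\ne i$. Hence $\av{q_A^2}\le(|D_N|+1)/N$.

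Third, a function of the disorder that changes by $O(1)$ when an edge is added has variance $O(N)$. This is the Poincar\'e inequality for Poisson processes \cite{lp}.

\section{Cavity approach and insertion of trees}\label{cavity}

A \emph{graph with terminals} is a finite multigraph $\Lambda$, with a real strength $\beta_e$ on each edge, in which some vertices of degree one are declared terminals. The other vertices are \emph{inner}. Strengths equal $\beta$ unless stated otherwise. With independent uniform signs $J_e$, put
$$
Z_\Lambda=\sum_{\text{inner spins}}\exp\sum_{e=xy}\beta_eJ_e\sigma_x\sigma_y\ .
$$
This is a function of the terminal spins, and we attach the terminals to independent uniform sites. For a tree $T$ with $k$ inner vertices we also use
$$
\psi_T=\frac{Z_T}{2^k\prod_e\cosh\beta_e}\ ,
$$
which is a multilinear polynomial in $t_e=\tanh\beta_e$ with constant term $1$. Replacing $e$ by a path of $\ell$ edges of strength $\beta$ amounts to setting $t_e=\theta^\ell$.

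Fix $\delta\in(0,1)$ so small that the matrix
\begin{equation}\label{sub}
2\alpha\begin{pmatrix}\delta&1-\delta\\ \delta&0\end{pmatrix}
\end{equation}
has spectral radius less than $1$, and let $S=\{1,\dots,\lfloor\delta N\rfloor\}$. Let $T$ be a tree with $k\ge1$ numbered inner vertices. A \emph{copy} of $T$ is an ordered $k$-tuple of distinct sites of $S$ whose incident edges are exactly those prescribed by $T$, each terminal edge going to some site outside the tuple.

Let $X$ be the number of copies. A given tuple is a copy with probability of order $N^{1-k}$, so $\E X/N$ has a positive limit. The degrees in a copy are prescribed, so each site belongs to $O(1)$ copies. Adding an edge therefore changes $X$ by $O(1)$, and $X/\E X\to1$ in $L^2$. Also, only $o(N)$ copies meet $D_N$.

\begin{lemma}\label{insert}
Suppose that an admissible sequence converges to a limit state along a subsequence. Deleting a fixed number of given sites outside $D_N$ does not change the limiting law of the multi-overlaps. Moreover, for $T$ as above, with all strengths $\beta$, and any bounded measurable function $\Phi$ of the multi-overlaps of $n$ replicas,
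\begin{equation}\label{treestab}
\E\frac{\Omega\big(\Phi\prod_{a=1}^n\psi_T(m_a)\big)}{\omega(\psi_T)^n}=\av{\Phi}\ .
\end{equation}
\end{lemma}
\textbf{Proof}. It suffices to treat continuous $\Phi$. Let $\mathcal E$ be the event that a given tuple in $S\setminus D_N$ is a copy, and let $X'$ count the copies avoiding $D_N$. By symmetry among the sites outside $D_N$,
$$
\E[\Omega(\Phi)\mid\mathcal E]=\frac{\E[X'\Omega(\Phi)]}{\E X'}=\av{\Phi}+o(1)\ .
$$
The same argument applies to the event that $k$ given sites outside $D_N$ are isolated, because the fraction of isolated sites tends to $e^{-2\alpha}$ in probability. Conditioning on this event deletes the $k$ sites, up to a change $O(1/N)$ in the multi-overlaps. This proves the first assertion. Conditioning on $\mathcal E$ gives the same deleted system, with $T$ attached at independent uniform sites. Summing over the inner spins and taking the limit gives (\ref{treestab}). $\Box$

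\medskip
We now choose a reference structure. For the unperturbed model let
$$
p=\liminf_N\,(\E\ln Z_N-\E\ln Z_{N-1})\ ,\qquad\text{so that}\qquad\E\ln Z_N\ge Np-o(N)\ .
$$
Fix a limit state of this model along a subsequence attaining the lower limit. In this state define
$$
\cA(\Lambda)=\E\ln\omega(Z_\Lambda)\ .
$$
Let $\cA_-$ be the value for one edge joining two terminals. Let $\cA_*$ be the mean value for a \emph{star}, which is an inner vertex with $P_{2\alpha}$ terminal neighbors.

\begin{lemma}\label{factor}
The following holds for every graph with terminals $\Lambda$.
\begin{enumerate}
\item If $T$ is a tree with arbitrary strengths, then $\cA(T\sqcup\Lambda)=\cA(T)+\cA(\Lambda)$.
\item If $\Lambda^*$ is obtained by making one terminal of $\Lambda$ inner and giving it $P_{2\alpha}$ new terminal neighbors, then $\E\cA(\Lambda^*)=\cA(\Lambda)+\cA_*$.
\item $p=\cA_*-\alpha\cA_-$.
\end{enumerate}
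\end{lemma}
\textbf{Proof}. Apply (\ref{treestab}) to subdivisions of $T$. It shows that
$$
\E\ln\omega(\psi_TZ_\Lambda)-\E\ln\omega(\psi_T)-\E\ln\omega(Z_\Lambda)
$$
vanishes when every $t_e$ lies in $\{\theta^\ell:\ell\ge3\}$. As a function of one $t_e$, with the others in $(-1,1)$, each Gibbs average here is a positive multiple of $1+t_ey$ with $|y|\le1$. The expression is therefore analytic for $|t_e|<1$. Since $\theta^\ell\to0$, continuation in one variable at a time proves 1.

For 2, attach $\Lambda$ to the system of size $N$. By symmetry the chosen terminal may be put at site $N$, and the other terminals avoid that site with probability $1-O(1/N)$. The system is the deleted system with a star attached, up to an error $O(1/N)$ in the law of the star. By Lemma \ref{insert} the deleted system converges to the reference state. Hence $\cA(\Lambda)=\E\cA(\Lambda^*)-\cA_*$.

Finally, the system of size $N-1$ is the deleted system with $P_{\alpha(N-1)/N}$ additional edges. By part 1 these contribute $\alpha\cA_-+o(1)$ to $\E\ln Z_{N-1}$. The star contributes $\cA_*+o(1)$ to $\E\ln Z_N$. This proves 3. $\Box$

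\section{Self-averaging relations for trees}\label{self}

The next statement contains all that the proof of uniqueness needs from the model.

\begin{proposition}\label{tree}
Let $T$ be a tree with terminals and $e$ one of its edges. There is a universal function $c_{T,e}(t)$, analytic near $t=0$, such that in every limit state and for small $t$
\begin{equation}\label{treegg}
\E\frac{\Omega\big(\Phi\;\partial_{t_e}\psi_T(m_1)\prod_{a=2}^n\psi_T(m_a)\big)}{\omega(\psi_T)^n}=c_{T,e}(t)\av{\Phi}
\end{equation}
for all $n\ge1$ and all bounded measurable functions $\Phi$ of the multi-overlaps of $n$ replicas.
\end{proposition}

We deduce it from the self-averaging of a bond energy. Consider a tree with a distinguished edge between two inner vertices. Let $X$ count its copies, and let $Y(\sigma)$ be the sum, over these copies, of $J\sigma_i\sigma_j$ on the distinguished edge.

\begin{lemma}\label{conc}
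There is a constant $c$, the same for all admissible sequences, such that $\av{|Y/\E X-c|}\to0$.
\end{lemma}
\textbf{Proof}. Let $Z_N(s)$ be the partition function with the extra factor $e^{sY}$. In Appendix \ref{interp} we prove that, for the unperturbed model and each $s\in[-1,1]$,
\begin{equation}\label{bound}
\E\ln Z_N(s)\le Np+sc\,\E X+Cs^2N+o(N)\ ,
\end{equation}
with $c$ and $C$ independent of $N$ and $s$.

Adding an edge changes $\ln Z_N(s)$ by $O(1)$. Hence passing to an admissible sequence changes $\E\ln Z_N(s)$, and also $\E X$, by $o(N)$. For the same reason $\ln Z_N(s)$ has variance $O(N)$. Since $\E\ln Z_N(0)\ge Np-o(N)$, we obtain
$$
\ln\omega\big(e^{s(Y-c\E X)}\big)\le Cs^2N+o(N)
$$
with probability tending to one. Markov's inequality, with small $s$ of either sign, gives $\omega(|Y-c\E X|>\epsilon N)\to0$ in probability for each $\epsilon>0$. As $|Y|\le X=O(N)$, the lemma follows. $\Box$

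\medskip
\noindent\textbf{Proof of Proposition \ref{tree}}. Both sides of (\ref{treegg}) are integrals of $\Phi$ against finite signed measures, so we may take $\Phi$ continuous. Subdivide each edge $f$ of $T$ into $\ell_f\ge3$ edges, and distinguish the second edge of the path replacing $e$. By Lemma \ref{conc},
$$
\av{\Phi\,Y(\sigma^1)}/\E X\to c\av{\Phi}
$$
along the subsequence defining the limit state. By symmetry, the left side is, up to $o(1)$, the average of $\Phi J\sigma^1_i\sigma^1_j$ on the distinguished edge of one tuple, conditioned on $\mathcal E$.

Inserting $J\sigma_i^1\sigma_j^1$ differentiates the weight of replica $1$ with respect to the strength of that edge. After summation over the inner spins, it therefore replaces $\psi_T(m_1)$ by
$$
\theta\,\psi_T(m_1)+\theta^{\ell_e-1}(1-\theta^2)\,\partial_{t_e}\psi_T(m_1)\ ,\qquad t_f=\theta^{\ell_f}\ .
$$
By Lemma \ref{insert} the first term contributes $\theta\av{\Phi}$. So (\ref{treegg}) holds, with a universal constant, at all points $t_f=\theta^{\ell_f}$.

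Define $c_{T,e}(t)$ as the left side of (\ref{treegg}) for $\Phi=1$ in the reference state. Both sides are analytic on a complex polydisc on which $|\psi_T-1|<1/2$. They agree on a product of sequences accumulating at zero, and hence on the polydisc. $\Box$

\section{Replica sums and the distribution of the overlap}\label{sums}

In this section and the next we work in an arbitrary limit state.

\begin{proposition}\label{overlap}
The law of $|q_{12}|$ is universal. For every bounded measurable $g$, and every bounded measurable function $\Phi$ of the multi-overlaps of $n$ replicas,
\begin{equation}\label{gg2}
n\av{\Phi\,g(|q_{1,n+1}|)}=\av{\Phi}\av{g(|q_{12}|)}+\sum_{a=2}^n\av{\Phi\,g(|q_{1a}|)}\ .
\end{equation}
\end{proposition}

We first put (\ref{treegg}) in algebraic form. Write $(z)_r=z(z-1)\cdots(z-r+1)$ and $w_r=(-1)^{r-1}(r-1)!$. Let $I$ be a finite set of replicas. A \emph{replica sum} with distinct free indices $a_1,\dots,a_n$ is a finite sum of terms
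$$
\sum_{c_1,\dots,c_r}F_r(a_1,\dots,a_n,c_1,\dots,c_r)\ ,\qquad r\ge0\ .
$$
The $c_j$ run over distinct elements of $I\setminus\{a_1,\dots,a_n\}$. Each $F_r$ is a bounded measurable function of the multi-overlaps of its arguments, and does not depend on $I$. Products of replica sums are replica sums, as one sees by splitting according to coincidences of indices.

A replica sum $\Sigma$ without free indices has average $\sum_r(z)_r\av{F_r}$ when $|I|=z$. This is a polynomial in $z$, and we define
$$
\ev{\Sigma}=\frac{d}{dz}\av{\Sigma}\Big|_{z=0}=\sum_{r\ge1}w_r\av{F_r}\ .
$$
Two replica sums that agree almost surely for every finite $I$ have the same $\ev{\cdot}$. We may thus compute with finitely many real replicas throughout.

Introduce variables $\tau\in\{-1,1\}^I$ and put $\tau^A=\prod_{a\in A}\tau^a$. A \emph{replica vector} is a function
$$
v(\tau)=\sum_{A\subset I}v(A)\tau^A
$$
of degree bounded independently of $I$, whose coefficients of degree $k$ are given by a replica sum with $k$ free indices. Replica vectors are closed under products and under the projections $\Pi_k$ onto degree $k$. Let $(v,v')=\sum_Av(A)v'(A)$, which is the average of $vv'$ over $\tau$.

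We write $v\equiv0$ if $\ev{(v,v')}=0$ for all replica vectors $v'$. Multiplication operators and the $\Pi_k$ are symmetric for $(\cdot,\cdot)$, so they preserve the relation $\equiv$. For a replica sum $x(a)$ with one free index and a number $c$, we write $x\equiv c$ if
$$
\ev{\textstyle\sum_a(x(a)-c)y(a)}=0
$$
for all replica sums $y(a)$. In this case a factor $x(a)$ in any replica vector can be replaced by $c$, modulo $\equiv$, whether the index $a$ is free or summed. To see this, pair with $v'$ and perform the sum over $a$ last. We call this the \emph{substitution rule}.

Finally let $u_k=\sum_{|A|=k}q_A\tau^A$. A \emph{tree vector} is an expression built from $1$ and the $u_k$ by products, projections $\Pi_k$, and linear combinations with universal coefficients.

\begin{lemma}\label{alg}
If $v,v'$ are tree vectors, then $\sum_{A\ni a}v(A)v'(A)\equiv c$ for a universal constant $c$, and $\ev{(v,v')}$ is universal.
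\end{lemma}
\textbf{Proof}. In $\prod_{a\in I}\psi_T(m_a)$ each inner vertex $x$ carries a variable $\tau_x\in\{-1,1\}^I$, which is averaged uniformly. An edge $e=xy$ carries the kernel
$$
\prod_{a\in I}(1+t_eJ_e\tau_x^a\tau_y^a)=\sum_A(t_eJ_e)^{|A|}\tau_x^A\tau_y^A
$$
of the operator $\sum_k(t_eJ_e)^k\Pi_k$. Averaging over the site of a terminal gives $\sum_ku_k$. Odd multi-overlaps vanish, so only even degrees occur and the signs $J_e$ drop out.

By linearity we may assume that $v,v'$ contain no sums, that a projection follows each product, and that they have the same degree. Their expressions are then rooted trees with a degree on each edge. Join them along the root edge $e$, to get a tree $T$ with degrees $\kappa=(\kappa_f)$. By the previous paragraph, $(v,v')$ is the coefficient of $t^\kappa$ in the site average of $\prod_a\psi_T(m_a)$. Likewise $x(a)=\sum_{A\ni a}v(A)v'(A)$ is that coefficient for
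$$
t_e\partial_{t_e}\psi_T(m_a)\prod_{a'\ne a}\psi_T(m_{a'})\ .
$$
If $I=[z]$ and $\Phi$ depends on the first $n\le z$ replicas, $\av{\Phi\,x(1)}$ is thus the coefficient of $t^\kappa$ in
$$
\E\Big[\Omega\Big(\Phi\,t_e\partial_{t_e}\psi_T(m_1)\prod_{a=2}^n\psi_T(m_a)\Big)\,\omega(\psi_T)^{z-n}\Big]\ .
$$
This coefficient is a polynomial in $z$, because $\psi_T$ has constant term $1$. By (\ref{treegg}) its value at $z=0$ is $c\av{\Phi}$, with $c$ universal. Summing over the $n$ indices of $\Phi$ multiplies it by $(z)_n$. The derivative at zero is then $cw_n\av{\Phi}$, which proves $x\equiv c$.

If $\kappa=0$, then $(v,v')$ is constant. Otherwise apply the same computation to an edge $f$ with $\kappa_f>0$. The corresponding $x$ satisfies $\sum_ax(a)=\kappa_f(v,v')$, so $\ev{(v,v')}=c/\kappa_f$ is universal. $\Box$

\medskip
For a function $f$, put $Q_f=\sum_{\{a,a'\}}f(q_{aa'})\tau^a\tau^{a'}$, summing over unordered pairs of distinct replicas. Write $Q_j$ when $f(q)=q^j$, so that $Q_1=u_2$.

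\begin{lemma}\label{powers}
For every odd $j\ge1$, $Q_j$ is equivalent to a tree vector. Moreover $x_{j+1}(a)=\sum_{a'\ne a}q_{aa'}^{j+1}$ satisfies $x_{j+1}\equiv c_{j+1}$, with $c_{j+1}$ universal.
\end{lemma}
\textbf{Proof}. We have $x_{j+1}(a)=\sum_{A\ni a}Q_j(A)Q_1(A)$. Testing this against $y(a)$ pairs $Q_j$ with the replica vector $A\mapsto Q_1(A)\sum_{a\in A}y(a)$. So $Q_j$ may be replaced by an equivalent vector, and by Lemma \ref{alg} the first assertion for $j$ implies the second.

We prove the first by induction. Let $\delta_av=\sum_{A\ni a}v(A)\tau^A$ and $D=\sum_a\delta_a=\sum_kk\Pi_k$. From
$$
\delta_a(vv')=v\,\delta_av'+v'\delta_av-2\,\delta_av\,\delta_av'
$$
we obtain
\begin{align*}
\Gamma(v,v'):=\sum_a\delta_av\,\delta_av'&=\tfrac12\big(vDv'+v'Dv-D(vv')\big)\ ,\\
\sum_a\delta_av\,(\delta_av')^2&=v'\,\Gamma(v,v')-\tfrac12\Gamma(v,v'^2)\ .
\end{align*}
If $Q_j$ is equivalent to a tree vector, the same is therefore true of
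\begin{align*}
\Pi_2\sum_a\delta_aQ_j(\delta_aQ_1)^2
&=\sum_a\sum_{a'\ne a}\tau^a\tau^{a'}\big[q_{aa'}^jx_2(a)+2q_{aa'}x_{j+1}(a)-2q_{aa'}^{j+2}\big]\\
&\equiv2c_2Q_j+4c_{j+1}Q_1-4Q_{j+2}\ .
\end{align*}
The first line uses $\delta_aQ_j=\tau^a\sum_{a'\ne a}q_{aa'}^j\tau^{a'}$, and the second uses the substitution rule. Solving for $Q_{j+2}$ completes the induction. $\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{overlap}}. Test $x_{2k}\equiv c_{2k}$ against the sum of $\Phi$ over its last $n-1$ indices. Since $w_{n+1}=-nw_n$, this gives
$$
\sum_{a=2}^n\av{\Phi q_{1a}^{2k}}-n\av{\Phi q_{1,n+1}^{2k}}=c_{2k}\av{\Phi}\ .
$$
The case $n=1$, $\Phi=1$ shows that $\av{q_{12}^{2k}}=-c_{2k}$ is universal. Thus (\ref{gg2}) holds for even powers. These determine finite signed measures on $[0,1]$, and both assertions follow. $\Box$

\medskip
We recall Panchenko's ultrametricity theorem \cite{pultra}. Let $R_{aa'}$ be the scalar products of samples from a random probability measure on the unit ball of a separable Hilbert space. If they satisfy (\ref{gg2}), with $R$ in place of $|q|$ and $\Phi$ any bounded function of the $R_{aa'}$, then $R_{12}\ge\min(R_{13},R_{23})$ almost surely. Applying this to the vectors $m_a\otimes m_a$ we get
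\begin{equation}\label{ultra}
|q_{12}|\ge\min(|q_{13}|,|q_{23}|)\quad\text{almost surely.}
\end{equation}

\section{Uniqueness of the distribution of multi-overlaps}\label{uniq}

We now come to the main result.

\begin{theorem}\label{unique}
Consider the Viana-Bray model with $J=\pm1$ and zero field. For every $\alpha,\beta\in(0,\infty)$ and every filled polynomial $F$, the average $\av{F}$ converges along every admissible sequence. The limit depends only on $F,\alpha,\beta$, and is continuous in $(\alpha,\beta)$. In particular, the joint law of all multi-overlaps of the unperturbed model converges as $N\to\infty$.
\end{theorem}

We must show that $\av{F}$ is universal. Let $q_*$ be the largest point in the support of $|q_{12}|$. By continuity, $|\int mm'|\le q_*$ for all $m,m'$ in the support of the state, almost surely. In particular $\|m_a\|^2\le q_*$. If $q_*=0$, all multi-overlaps vanish in every limit state and there is nothing to prove. Otherwise fix $\rho\in(0.9q_*,q_*)$ and define the universal numbers
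$$
\mu=\av{\mathbf 1(|q_{12}|<\rho)}\in[0,1)\ ,\qquad\eta=\sqrt{2(q_*-\rho)}\ .
$$
By (\ref{ultra}), the relation $|q_{aa'}|\ge\rho$ divides $I$ into \emph{blocks}. The size of the block of $a$ is the replica sum $M(a)=1+\sum_{a'\ne a}\mathbf 1(|q_{aa'}|\ge\rho)$, and (\ref{gg2}) says that
\begin{equation}\label{size}
M\equiv\mu\ .
\end{equation}

Choose a replica $a_0$ in each block. Put $\varepsilon_{a_0}=1$, and $\varepsilon_a=\operatorname{sign}q_{a_0a}$ for the other members. Then $\|\varepsilon_am_a-m_{a_0}\|\le\eta$. For $a\ne a'$ in the same block it follows that $\varepsilon_a\varepsilon_{a'}q_{aa'}\ge\rho-\eta\sqrt{q_*}>0$, and hence
\begin{equation}\label{close}
\operatorname{sign}q_{aa'}=\varepsilon_a\varepsilon_{a'}\ ,\qquad\|\varepsilon_am_a-\varepsilon_{a'}m_{a'}\|\le\eta\ .
\end{equation}
We write $\tilde q_A=q_A\prod_{a\in A}\varepsilon_a$.

Let $B=Q_f$ for $f(q)=\operatorname{sign}(q)\mathbf 1(|q|\ge\rho)$. Call a replica vector \emph{accessible} if it is equivalent to an expression built like a tree vector, but from $1$, the $u_k$ and $B$. Then
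\begin{equation}\label{access}
\ev{(v,v')}\ \text{ is universal whenever $v,v'$ are accessible.}
\end{equation}
Indeed, with an odd polynomial in place of $f$ this follows from Lemmas \ref{alg} and \ref{powers}. Our $f$ is a bounded pointwise limit of odd polynomials on $[-1,1]$. For fixed expressions, $\ev{(v,v')}$ is a finite combination of averages, so dominated convergence applies.

On vectors of degree $k$ define
$$
Rv=2\Pi_{k+2}(Bv)\ ,\qquad Lv=\Pi_k(Bv)+kv\ ,\qquad U_jv=\Pi_{k+j}(u_jv)\ .
$$
These operators preserve accessibility and the relation $\equiv$. To compute with them on a fixed $I$, replace $m_a$ by $\varepsilon_am_a$ and $\tau^a$ by $\varepsilon_a\tau^a$. This leaves $u_j$ and $B$ unchanged, and all formulas below are written in the new variables. For a block $b$ set
$$
y_b\tau^A=\sum_{a\in b\setminus A}\tau^{A\cup\{a\}}\ ,\qquad y_b^*\tau^A=\sum_{a\in b\cap A}\tau^{A\setminus\{a\}}\ .
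$$
Then
$$
R=\sum_by_b^2\ ,\qquad L=\sum_by_by_b^*\ ,\qquad U_j\tau^A=\sum_{|A'|=j,\ A'\cap A=\emptyset}\tilde q_{A'}\tau^{A\cup A'}\ .
$$
The operators $y_b$ and $U_j$ commute with one another. Let $V_K$ be the span of the vectors $\prod_by_b^{i_b}\tau^A$ with $|A|\le K$. Thus $RV_K\subset V_K$ and $U_jV_K\subset V_{K+j}$.

The \emph{shape} of a set $A$ is the multiset $\bj$ of its nonzero occupation numbers $|A\cap b|$, and $\|\bj\|^2$ is the sum of their squares. Let $\Pi_\bj$ retain the coefficients of shape $\bj$. It maps replica vectors to replica vectors and preserves $V_K$. The next lemma shows that $L$ can recognize shapes that are well separated.

\begin{lemma}\label{select}
Let $v$ be an accessible vector of degree $k$ that lies in $V_K$ for every $I$. Suppose that its shapes belong to a fixed set $\mathcal J$ of partitions of $k$, and that $\bj\in\mathcal J$ satisfies
$$
\big|\,\|\bj'\|^2-\|\bj\|^2\big|>K^2+K\qquad\text{for all }\bj'\in\mathcal J\setminus\{\bj\}\ .
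$$
Then $\Pi_\bj v$ is accessible.
\end{lemma}
\textbf{Proof}. The raising and lowering operators obey the usual commutation rule
$$
(y_b^*y_b-y_by_b^*)\tau^A=(|b|-2|A\cap b|)\tau^A\ .
$$
With $r=|A\cap b|$ and $j=i+r$, it gives
\begin{equation}\label{tri}
y_by_b^*\,y_b^i\tau^A=\lambda(|b|,j,r)\,y_b^i\tau^A+y_b^{i+1}y_b^*\tau^A\ ,
\end{equation}
where
$$
\lambda(M,j,r)=j(M+1-j)+r(r-1-M)\ .
$$
The last term in (\ref{tri}) involves only sets smaller than $A$. So $L$ preserves all occupation numbers, and is triangular for the filtration $V_0\subset V_1\subset\cdots$. Consequently the vectors of $V_K$ with occupation numbers $\bj'=(j_1,\dots,j_h)$ in given blocks, of sizes $M_1,\dots,M_h$, are annihilated by $\chi_{\bj'}(L;M_1,\dots,M_h)$, where
$$
\chi_{\bj'}(x;M_1,\dots,M_h)=\prod_{\substack{r_1,\dots,r_h\ge0\\ r_1+\dots+r_h\le K}}\Big(x-\sum_{l=1}^h\lambda(M_l,j_l,r_l)\Big)\ .
$$

Read this identity at the coefficient of a set $A$ of shape $\bj'$. It says that a combination of the $(L^iv)(A)$ vanishes, with coefficients that are polynomials in the $M(a)$, $a\in A$. By (\ref{size}) and the substitution rule,
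$$
\bar\chi_{\bj'}(L)\,\Pi_{\bj'}v\equiv0\ ,\qquad\bar\chi_{\bj'}(x)=\chi_{\bj'}(x;\mu,\dots,\mu)\ .
$$
Since $-r\le r(r-1-\mu)\le r^2$, the roots of $\bar\chi_{\bj'}$ lie in the interval
$$
(\mu+1)k-\|\bj'\|^2+[-K,K^2]\ .
$$
By the separation hypothesis, $\bar\chi_\bj$ is coprime to $\prod_{\bj'\ne\bj}\bar\chi_{\bj'}$. Choose a polynomial $g$ congruent to $1$ modulo the former and to $0$ modulo the latter. Its coefficients are universal, and $g(L)v\equiv\Pi_\bj v$. $\Box$

\medskip
For a partition $\pi$ of a finite set of replicas, let $\mathbf 1_\pi$ be the indicator that their partition into blocks is $\pi$.

\begin{lemma}\label{label}
Let $A_1,\dots,A_d$ and $\pi=(\pi_1,\dots,\pi_h)$ be two partitions of $[K]$ into nonempty sets of even size. Then $\av{\mathbf 1_\pi\prod_i\tilde q_{A_i}}$ is universal.
\end{lemma}
The product does not depend on the choice of the replicas $a_0$, because each $|\pi_l|$ is even.

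\medskip
\noindent\textbf{Proof}. Put $k_{il}=|A_i\cap\pi_l|$. Choose an even integer $H>K^2+K$ and let $j_l=H^l$. The occupation number $j_l$ will be the label of the $l$-th block.

We first show that
\begin{equation}\label{labels}
v_0=\sum_{b_1,\dots,b_h\text{ distinct}}\ \prod_{l=1}^hy_{b_l}^{j_l}\,1
\end{equation}
is accessible. Start from $1$, and raise one block to occupation $j_h$ in steps of two. Then raise a second block to $j_{h-1}$, and so on. Each step consists of $R$ followed by the projection onto the desired shape. Raising an occupation number $j\ge0$ by two increases $\|\bj\|^2$ by $4j+4$. The shapes that compete at any step therefore have different norms, and Lemma \ref{select} applies with $K=0$.

Next, for $i=1,\dots,d$, let $v_i$ be the projection of $U_{|A_i|}v_{i-1}$ onto the shape $(j_l+k_l^*)_{l\le h}$, where $k_l^*=k_{1l}+\dots+k_{il}$. All these vectors lie in $V_K$. A shape occurring in $U_{|A_i|}v_{i-1}$ consists of parts $j_l+k_l'$ and possibly some small new parts. The $k_l'\ge0$ and the new parts have total $\sum_lk_l^*\le K$. The squared norm of this shape thus lies in
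$$
\sum_lj_l^2+2\sum_lH^lk_l'+[0,K^2]\ .
$$
If $k'=k^*$ there are no new parts, and we have the desired shape. Otherwise $\sum_lH^l(k_l'-k_l^*)$ is a nonzero multiple of $H$, by uniqueness of expansions in base $H$. The two squared norms then differ by at least $2H-K^2>K^2+K$. Lemma \ref{select} shows that $v_i$ is accessible.

At the end we have
$$
v_d=\sum_{b_1,\dots,b_h}\ \sum_{A_1',\dots,A_d'}\ \prod_i\tilde q_{A_i'}\ \prod_ly_{b_l}^{j_l}\,\tau^{A_1'\cup\dots\cup A_d'}\ .
$$
Here the blocks are distinct, and the $A_i'$ are disjoint subsets of $\bigcup_lb_l$ with $|A_i'\cap b_l|=k_{il}$. This vector has a single shape, all of whose parts are even. Let $k$ be its degree. The accessible vector $R^{k/2}1$ has the same coefficient $\gamma>0$ on all sets of that shape, and $\gamma$ depends only on the shape. Hence
$$
(R^{k/2}1,v_d)=\gamma\sum_{b_1,\dots,b_h}\ \sum_{A_1',\dots,A_d'}\ \prod_i\tilde q_{A_i'}\prod_l\big(|b_l|-|\pi_l|\big)_{j_l}\ .
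$$
Every $b_l$ contains an element of some $A_i'$, so the substitution rule replaces $|b_l|$ by $\mu$. Each term of the double sum corresponds to $\prod_{i,l}k_{il}!$ injections of $[K]$ into $I$ with block partition $\pi$. Therefore
$$
\ev{(R^{k/2}1,v_d)}=\frac{\gamma\,w_K\prod_l(\mu-|\pi_l|)_{j_l}}{\prod_{i,l}k_{il}!}\ \Big\langle\mathbf 1_\pi\prod_i\tilde q_{A_i}\Big\rangle\ .
$$
The prefactor is universal, and it is not zero because $\mu-|\pi_l|<0$. The left side is universal by (\ref{access}). $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{unique}}. Let $F=\prod_{i\le d}q_{A_i}$ be filled, with $\bigcup_iA_i=[n]$. We may assume that each $|A_i|$ is even and positive. Put $K=\sum_i|A_i|$.

Suppose that a function $\Phi$ of $k$ replicas vanishes unless the block of $a$ contains exactly $j$ of them. By (\ref{gg2}),
\begin{equation}\label{extend}
\av{\Phi\,\mathbf 1(|q_{a,k+1}|\ge\rho)}=\frac{j-\mu}{k}\av{\Phi}\ .
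\end{equation}
So adding replicas to prescribed occupied blocks multiplies averages by a positive universal factor, which does not depend on $\Phi$.

Fix a partition $\pi$ of $[n]$. For each pair $(i,a)$ with $a\in A_i$, introduce a new replica in the block of $a$. Let $A_i'$ be the set of new replicas with index $i$, and let $F'=\prod_i\tilde q_{A_i'}$. Denote by $\pi'$ the resulting partition of all $n+K$ replicas, and by $\pi''$ its restriction to the new ones. Apply (\ref{extend}), first adding the new replicas to the old ones, and then the old to the new. We find universal $\gamma_1,\gamma_2>0$ with
$$
\av{F\mathbf 1_{\pi'}}=\gamma_1\av{F\mathbf 1_\pi}\ ,\qquad
\av{\mathbf 1_{\pi'}}=\gamma_1\av{\mathbf 1_\pi}\ ,\qquad
\av{F'\mathbf 1_{\pi'}}=\gamma_2\av{F'\mathbf 1_{\pi''}}\ .
$$
Since $F$ is filled, $F=\prod_i\tilde q_{A_i}$. Replacing one replica at a time and using (\ref{close}), we get $|F-F'|\le K\eta$ when $\mathbf 1_{\pi'}=1$. Thus
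$$
\Big|\av{F\mathbf 1_\pi}-\frac{\gamma_2}{\gamma_1}\av{F'\mathbf 1_{\pi''}}\Big|\le K\eta\,\av{\mathbf 1_\pi}\ .
$$
The parts of $\pi''$ have even size, again because $F$ is filled. By Lemma \ref{label}, $\av{F'\mathbf 1_{\pi''}}$ is universal. Summing over $\pi$, the values of $\av{F}$ in two limit states differ by at most $2K\eta$. Letting $\rho\uparrow q_*$ shows that they coincide. By compactness, $\av{F}$ converges to this common value along every admissible sequence.

For continuity, let $(\alpha^j,\beta^j)\to(\alpha,\beta)$. Choose increasing sizes $N_j$ such that the unperturbed average at $(\alpha^j,\beta^j)$ and size $N_j$ is within $1/j$ of its limit. These systems form part of an admissible sequence for $(\alpha,\beta)$, so the limits converge to the value at $(\alpha,\beta)$.

Finally, in the unperturbed model a monomial that is not filled has average zero, by the symmetry $\sigma\to-\sigma$. All joint moments of the multi-overlaps therefore converge. $\Box$

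\begin{remark}\label{random}
The theorem also covers random $W_N$, independent of $H_N$, for which $|D_N|/N$ and $\max|W_N|/N$ tend to zero in probability. Indeed, for any $\epsilon_N\to0$ the convergence is uniform over the $W_N$ for which both ratios are at most $\epsilon_N$. Otherwise some admissible sequence would contradict the theorem.
\end{remark}

\section{Stability relations from uniqueness}\label{stab}

Let $F$ be a function of the replicas $1,\dots,k$. Let $\iota$ be an injection from a subset of $[k]$, of size $|\iota|$, into $[n]$; the empty injection is allowed. We define $F^\iota$ by replacing each replica $a$ in the domain of $\iota$ with $\iota(a)$, and the remaining replicas with $n+1,n+2,\dots$

\begin{theorem}\label{relations}
Consider the thermodynamic limit of the unperturbed Viana-Bray model with $J=\pm1$ and zero field, at any $\alpha,\beta\in(0,\infty)$. For all filled polynomials $\Phi$ of $n\ge1$ replicas and $F$ of $k\ge1$ replicas,
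\begin{enumerate}
\item the Aizenman-Contucci relations hold:
\begin{equation}\label{AC}
\sum_\iota(-n)_{k-|\iota|}\av{\Phi F^\iota}=0\ ;
\end{equation}
\item the Ghirlanda-Guerra relations hold:
\begin{equation}\label{GG}
\sum_{\iota:\ \iota(1)=1}(-n)_{k-|\iota|}\av{\Phi F^\iota}=(-1)^{k-1}(k-1)!\,\av{\Phi}\av{F}\ .
\end{equation}
\end{enumerate}
\end{theorem}

The relations (\ref{old}) are the cases $F=q_{12}^2$ of (\ref{AC}), with $\Phi=q_{12}^2$ and $\Phi=q_{1234}^2$. In the expansions of \cite{bds} the perturbation enters through squared multi-overlaps. Here $F$ can also be $q_{12}q_{34}q_{1234}$, or any other filled product. For instance, $F=q_{1234}^4$ and $\Phi=q_{12}^2$ in (\ref{GG}) give
$$
\av{q_{12}^2q_{1345}^4}=\tfrac34\av{q_{12}^2q_{1234}^4}+\tfrac14\av{q_{12}^2}\av{q_{1234}^4}\ .
$$

The same argument identifies the structure of the limit. A \emph{M\'ezard-Parisi array} of depth $r\ge0$ is specified by a Ruelle probability cascade on the leaves $\mathbb N^r$ of a rooted tree, and by a measurable function $h:[0,1]^{r+1}\to[-1,1]$. For each site $i$, attach independent uniform variables to the vertices of the tree, independently of the cascade. Each replica $a$ chooses a leaf according to the cascade weights. Given these data the spins are independent, and the mean of $\sigma_i^a$ is $h$ evaluated on the variables of site $i$ along the path from the root to that leaf.

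\begin{theorem}\label{ansatz}
Under the assumptions of Theorem \ref{relations}, the law of the spin array $(\sigma_i^a)$ under $\E\Omega$ converges in finite-dimensional distributions. The limit is the law of $(s_a\hat\sigma_i^a)$, where $\hat\sigma$ is a weak limit of M\'ezard-Parisi arrays and the $s_a$ are independent uniform signs, independent of $\hat\sigma$.
\end{theorem}

Both proofs use the Franz-De Sanctis identities, in the form given in \cite{pfds}:
\begin{equation}\label{fds}
\E\frac{\Omega\big(f\,\varphi(\sigma^1)\prod_{a=1}^ng(\sigma^a)\big)}{\omega(g)^n}=\av{f}\ \E\frac{\omega(\varphi g)}{\omega(g)}\ .
\end{equation}
Here $\varphi$ and $g>0$ are functions of the spins at finitely many sites, and $f$ is a function of the first $n$ replicas at finitely many other sites. Theorem 1.1 of \cite{pfds} states that an array, exchangeable separately in sites and replicas, satisfies all these identities if and only if it is a weak limit of M\'ezard-Parisi arrays. We use that theorem only for Theorem \ref{ansatz}.

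\medskip
\noindent\textbf{Proof of Theorems \ref{relations} and \ref{ansatz}}. In Appendix \ref{pert} we use Theorem \ref{unique} to construct a separately exchangeable array $\hat\sigma$ that satisfies (\ref{fds}), and whose filled polynomials have the same averages as in the limit of the unperturbed model. It is enough to prove (\ref{AC}) and (\ref{GG}) for $\hat\sigma$, and for monomials.

Write $F=\prod_{i\le d}q_{A_i}$, and let $\phi_a(\sigma)=\prod_{i:\,a\in A_i}\sigma_i$ for $a\le k$. Averaging $\prod_a\phi_a(\sigma^a)$ over the sites gives $F$. Let $f$ be the spin monomial that represents $\Phi$ in the same way, on other sites.

Take $\varphi=1$ and $g=1+\sum_{a\le k}t_a\phi_a$ in (\ref{fds}), for small $t$, and extract the coefficient of $t_1\cdots t_k$. The variables taken from the numerator define an injection $\iota$. The others come from $\omega(g)^{-n}$, with coefficient $(-n)_{k-|\iota|}$ and one new replica each. This is (\ref{AC}). For (\ref{GG}) take $g=1+\sum_{a=2}^kt_a\phi_a$ and $\varphi=\phi_1/g$, and extract the coefficient of $t_2\cdots t_k$. The right side gives $(-1)_{k-1}\av{\Phi}\av{F}$, as required.

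Now consider a spin monomial in the unperturbed model. If its degree is odd in some replica, its average is zero. Otherwise, by symmetry among sites, its average is that of a filled monomial up to $O(1/N)$, and so converges to its value for $\hat\sigma$. These are the moments of $(s_a\hat\sigma_i^a)$. Theorem \ref{ansatz} now follows from the quoted theorem of \cite{pfds}. $\Box$

\section{Conclusion and outlook}

In the zero-field Viana-Bray model with couplings $\pm1$, the multi-overlaps have a single limiting distribution at each connectivity and positive temperature. Averages of filled polynomials are unaffected by admissible perturbations. For these observables, the continuity assumed in \cite{bds} therefore holds at all parameters, and relations obtained by a small perturbation are relations of the model itself.

Our proof gives no rate of convergence. It does not determine the number of levels of the hierarchy, nor whether the overlap of two replicas distinguishes all of them (see the discussion in \cite{pfds}). It also relies on long paths of vertices of degree two, so random regular graphs would require another source of adjustable couplings.

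\appendix

\section{The interpolation bound}\label{interp}

We prove (\ref{bound}). Let $S^c=[N]\setminus S$ and $\zeta=\alpha|S^c|^2/N$, the mean number of edges inside $S^c$.

For $x\in[0,1]$ define a random graph with terminals $\Lambda_x$, with inner vertex set $[N]$, as follows. Each ordered pair meeting $S$ carries a Poisson number of edges of mean $x\alpha/N$. Each vertex has a Poisson number of terminal neighbors, of mean $2\alpha(1-x)$ in $S$ and $2\alpha(1-x|S|/N)$ in $S^c$.

By the choice of $\delta$ in (\ref{sub}), these graphs are subcritical. We use the standard consequences of exploring their components by a branching process \cite{bjr}. The size of the component of a given vertex has bounded second moment. The components of finitely many given vertices are, with probability tending to one, disjoint trees, and they converge in law to independent finite Galton-Watson trees. In these trees an inner vertex has one of two types, and in either case it has $P_{2\alpha}$ children, counting terminals.

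\medskip
\noindent\textbf{Interpolation.} The copies are determined by the edges meeting $S$, and the factor $e^{sY}$ only changes the strengths of some of these edges. Let $\Lambda_1(s)$ be $\Lambda_1$ with these modified strengths.

For $t\in[0,1]$, keep the edges meeting $S$, with their modified strengths, and add:
\begin{itemize}
\item $P_{t\zeta}$ uniform edges inside $S^c$;
\item $P_{2(1-t)\zeta}$ terminal edges at uniform vertices of $S^c$;
\item $P_{t\zeta}$ separate edges joining two terminals.
\end{itemize}
Let $\mathcal F(t)$ be the mean of $\cA$ for this graph. Then $\mathcal F(0)=\E\cA(\Lambda_1(s))$, and Lemma \ref{factor} gives $\mathcal F(1)=\E\ln Z_N(s)+\zeta\cA_-$. Differentiate the Poisson means and expand $\ln(1+\theta J\,\cdot\,)$, as in \cite{fl,lds}. The terms $\ln\cosh\beta$ cancel, and
$$
\mathcal F'(t)=-\zeta\sum_{k\ge1}\frac{\theta^{2k}}{2k}\Big\langle\Big(\frac1{|S^c|}\sum_{i\in S^c}\prod_{a\le2k}\sigma_i^a-\int_0^1\prod_{a\le2k}m_a(\xi)\,d\xi\Big)^2\Big\rangle_t\le0\ ,
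$$
where the pairs $(\sigma^a,m_a)$ are replicas of the interpolating system. Hence
\begin{equation}\label{A1}
\E\ln Z_N(s)\le\E\cA(\Lambda_1(s))-\zeta\cA_-\ .
\end{equation}

\medskip
\noindent\textbf{The value at $s=0$.} We claim that adding to $\Lambda_x$ an edge between two given distinct vertices, or a terminal edge at a given vertex, increases $\E\cA$ by $\cA_-+o(1)$.

The increment is bounded by $\beta$ in absolute value. In the first case, by part 1 of Lemma \ref{factor}, its mean tends to
\begin{equation}\label{join}
\E\big[\cA(\mathcal T\!-\!\mathcal T')-\cA(\mathcal T)-\cA(\mathcal T')\big]\ .
\end{equation}
Here $\mathcal T,\mathcal T'$ are the two Galton-Watson trees, and $\mathcal T\!-\!\mathcal T'$ is obtained by joining their roots. Cut both trees at depth $h$, turning the vertices at that depth into terminals. For $h=0$ the expression (\ref{join}) equals $\cA_-$, a lone terminal having value zero.

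To pass from $h$ to $h+1$, condition on the first $h$ generations, with their types, and apply part 2 of Lemma \ref{factor} at each inner vertex of depth $h$. Each application adds $\cA_*$ to the first term of (\ref{join}) and to exactly one of the other two. So the expression does not depend on $h$. The trees are finite and the quantity in brackets is bounded by $\beta$, so we may let $h\to\infty$. This proves the claim in the first case. The second case is the same, with $\mathcal T'$ a lone terminal.

As $x$ increases, edges are added at total rate $\alpha N-\zeta$, and terminal edges are removed at twice this rate. Loops contribute $O(1)$. Since $\Lambda_0$ consists of $N$ stars, integration over $x$ gives
\begin{equation}\label{A2}
\E\cA(\Lambda_1)=N\cA_*-(\alpha N-\zeta)\cA_-+o(N)=Np+\zeta\cA_-+o(N)\ .
\end{equation}

\medskip
\noindent\textbf{Dependence on $s$.} By part 1 of Lemma \ref{factor}, every tree component $\mathcal C$ of $\Lambda_1$ contributes a separate term $\cA(\mathcal C(s))$. The other components contain $o(N)$ copies on average, so their total contribution varies by $o(N)$.

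The second derivative of $\cA(\mathcal C(s))$ is a mean variance. It is at most the square of the number of copies in $\mathcal C$, which is $O(|\mathcal C|^2)$. The sum of these bounds has mean $O(N)$.

By symmetry, the sum of the first derivatives at $s=0$ has mean $c_N\E X$. Here $c_N$ is the mean, given that a fixed tuple is a copy, of the derivative of $\cA(\mathcal C)$ in the strength of its distinguished edge; $\mathcal C$ is the component of the tuple, and the derivative is counted as zero if $\mathcal C$ is not a tree. This derivative is bounded by $1$. The component converges in law to the given tree with independent Galton-Watson trees rooted at its terminals. So $c_N$ converges to a constant $c$, and
$$
\E\cA(\Lambda_1(s))\le\E\cA(\Lambda_1)+sc\,\E X+Cs^2N+o(N)\ .
$$
Together with (\ref{A1}) and (\ref{A2}), this is (\ref{bound}).

\section{The auxiliary perturbation}\label{pert}

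We construct the array $\hat\sigma$ of Section \ref{stab}. Apart from the use of Theorem \ref{unique}, the argument is the usual one \cite{dsf,pfds}.

Enumerate as $(g_j,\varphi_j)$ the pairs of rational-valued functions of finitely many spins with $g_j>0$. Fix $r$ and put $K=N^{3/4}$. For each $j\le r$, multiply the Boltzmann weight by $P_K$ factors $g_je^{s_j\varphi_j}$, placed at independent uniform sites. Let $Y_j$ be the sum of $\varphi_j$ over these factors.

The function $\mathcal G(s_j)=K^{-1}\ln Z$ is convex, with $\mathcal G'=\omega(Y_j)/K$ and $\E\mathcal G'$ bounded. By the Poincar\'e inequality its standard deviation is $O(N^{-1/4})$, uniformly for bounded $s$. The thermal variance of $Y_j/K$ is $\mathcal G''/K$, and its mean has integral $O(1/K)$ over $s_j\in[0,1/r]$. For the fluctuations due to the disorder, convexity gives, for $0<\epsilon\le1$,
$$
\E|\mathcal G'(s_j)-\E\mathcal G'(s_j)|\le\E\mathcal G'(s_j+\epsilon)-\E\mathcal G'(s_j-\epsilon)+O(N^{-1/4}/\epsilon)\ .
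$$
The integral of the right side is $O(\epsilon+N^{-1/4}/\epsilon)$. Hence we can choose $s=s(N)\in[0,1/r]^r$ so that $\av{|Y_j-\av{Y_j}|}=o(K)$ for all $j\le r$. In particular,
$$
K^{-1}\av{f\,Y_j(\sigma^1)}=K^{-1}\av{f}\av{Y_j}+o(1)\ .
$$
By the Mecke formula for Poisson processes \cite{lp}, this is (\ref{fds}) for the pair $(g_je^{s_j\varphi_j},\varphi_j)$ at fresh uniform sites, up to $o(1)$.

Pass to a subsequence along which $s(N)$ and the law of the spin array converge. The limiting array is separately exchangeable, and satisfies (\ref{fds}) for these $r$ pairs, with some $s\in[0,1/r]^r$. By Remark \ref{random}, its filled polynomials have the averages given by Theorem \ref{unique}.

Let $\hat\sigma$ be a subsequential limit of these arrays as $r\to\infty$. Both sides of (\ref{fds}) are jointly continuous in the law of the array, in $\varphi$ and in $g>0$, by polynomial approximation of the denominators. So $\hat\sigma$ satisfies (\ref{fds}) for all rational pairs, and then for all pairs. Its filled polynomials keep the same averages.

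\begin{thebibliography}{99}

\bibitem{ac} M. Aizenman, P. Contucci, \emph{On the stability of the quenched state in mean field spin glass models}, J. Stat. Phys. \textbf{92} (1998).

\bibitem{ass} M. Aizenman, R. Sims, S. L. Starr, \emph{Extended variational principle for the Sherrington-Kirkpatrick spin-glass model}, Phys. Rev. B \textbf{68} (2003).

\bibitem{al} P. M. Aronow, P. Lopatto, \emph{Overlap structure of mixed even $p$-spin models}, arXiv:2609.17442.

\bibitem{bds} A. Barra, L. De Sanctis, \emph{Stability properties and probability distributions of multi-overlaps in dilute spin glasses}, arXiv:cond-mat/0612041.

\bibitem{bjr} B. Bollob\'as, S. Janson, O. Riordan, \emph{The phase transition in inhomogeneous random graphs}, Random Structures Algorithms \textbf{31} (2007).

\bibitem{lds} L. De Sanctis, \emph{Random multi-overlap structures and cavity fields in diluted spin glasses}, J. Stat. Phys. \textbf{117} (2004).

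\bibitem{dsf} L. De Sanctis, S. Franz, \emph{Self-averaging identities for random spin systems}, arXiv:0705.2978.

\bibitem{fl} S. Franz, M. Leone, \emph{Replica bounds for optimization problems and diluted spin systems}, J. Stat. Phys. \textbf{111} (2003).

\bibitem{flt} S. Franz, M. Leone, F. L. Toninelli, \emph{Replica bounds for diluted non-Poissonian spin systems}, J. Phys. A \textbf{36} (2003).

\bibitem{gg} S. Ghirlanda, F. Guerra, \emph{General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity}, J. Phys. A \textbf{31} (1998).

\bibitem{lp} G. Last, M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press (2017).

\bibitem{mp} M. M\'ezard, G. Parisi, \emph{The Bethe lattice spin glass revisited}, Eur. Phys. J. B \textbf{20} (2001).

\bibitem{oa} OpenAI, \emph{The M\'ezard-Parisi formula for diluted spin glasses}, preprint, github.com/openai/math (2026).

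\bibitem{pgg} D. Panchenko, \emph{The Ghirlanda-Guerra identities for mixed $p$-spin model}, C. R. Math. \textbf{348} (2010).

\bibitem{pspin} D. Panchenko, \emph{Spin glass models from the point of view of spin distributions}, Ann. Probab. \textbf{41} (2013).

\bibitem{pultra} D. Panchenko, \emph{The Parisi ultrametricity conjecture}, Ann. of Math. \textbf{177} (2013).

\bibitem{pmp} D. Panchenko, \emph{The M\'ezard-Parisi formula}, arXiv:2610.39545.

\bibitem{pfds} D. Panchenko, \emph{The M\'ezard-Parisi ansatz via the Franz-De Sanctis identities}, arXiv:2612.20232.

\bibitem{vb} L. Viana, A. J. Bray, \emph{Phase diagrams for dilute spin glasses}, J. Phys. C \textbf{18} (1985).

\end{thebibliography}

\end{document}
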